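# Optimal Convergence Rates for Convex Cyclic Hierarchical Federated Learning with Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclic Hierarchical Federated Learning (CHFL) passes a model through $M$ edge servers in random order, for $T$ global rounds. Each visit consists of $R$ edge rounds, in which $N$ clients take $K$ local steps. For general convex objectives, the known guarantee has an optimization term of order $1/T$ and heterogeneity terms of order $T^{-2/3}$. We determine the best rate that this schedule permits, once $T$ exceeds a logarithmic threshold. With no assumption on heterogeneity, an accelerated variant of CHFL attains $\mathcal O(\sigma D/\sqrt{MNRKT}+LD^2/(MT^2))$. Under bounded heterogeneity, the optimization term can fall to $LD^2/(MR^2K^2T^2)$, while inter- and intra-edge heterogeneity cost at most $\sigma_gD/(\sqrt MT)$ and $\sigma_cD/(\sqrt MRT)$. A lower bound for all randomized algorithms on the schedule matches every term up to an absolute constant, except for a $\log^2(2N)$ factor in one secondary noise term. We also improve the strongly convex rate.

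## 1 Introduction

Federated Learning (FL) trains one model on data that stays with its owners. Hierarchical FL (HFL) groups the clients under edge servers, so that most aggregation is local (Liu et al., 2020). In Cyclic HFL, the edge servers hand the model to one another and no central server is needed.

The paper *On the Convergence of Cyclic Hierarchical Federated Learning with Heterogeneous Data*, cited below as [CHFL], analyzes local SGD on this architecture. Its Theorem 4.1 has a noise term that improves with all of $M,N,R,K$. Its general convex optimization and heterogeneity terms, however, gain nothing from $R$ or $K$. In the sequential case $N=R=1$, the $T^{-2/3}$ term is unavoidable for local SGD with small constant learning rates (Li & Lyu, 2025). We therefore keep the schedule and the gradient budget of CHFL, and ask what the best update rule can achieve. We make three contributions.

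- We give an algorithm with faster strongly convex and general convex rates, compared with earlier work in Tab. 1. Acceleration compounds across local steps, edge rounds and global rounds.
- We prove a matching lower bound for general convex objectives. It applies to every algorithm that follows the schedule.
- We obtain the relative cost of the two kinds of heterogeneity. Intra-edge heterogeneity is cheaper by a factor between $R$ and $R^2$, whatever the values of $M$ and $N$.

Table 1: General convex rates, omitting absolute constants. The first three rows measure heterogeneity at a minimizer. The last two require $T\gtrsim\log(2MRK)$.

| Method | Setting | Convergence rate |
|---|---|---|
| Li & Lyu (2025) | $N=R=1$ | $\frac{\sigma D}{\sqrt{MKT}}+\big(\frac{L(\sigma^2/K+\sigma_g^2)D^4}{MT^2}\big)^{1/3}+\frac{LD^2}{T}$ |
| Liu (2026) | $N=R=K=1$, $\sigma=0$ | $\min\big\{\frac{\sigma_gD}{\sqrt{MT}},\big(\frac{L\sigma_g^2D^4}{MT^2}\big)^{1/3}\big\}+\frac{LD^2}{MT}$ |
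| [CHFL] | Hierarchical | $\frac{\sigma D}{\sqrt{MNRKT}}+\big(\frac{L\sigma_c^2D^4}{NT^2}\big)^{1/3}+\big(\frac{L\sigma_g^2D^4}{MT^2}\big)^{1/3}+\frac{LD^2}{T}$ |
| **This paper** | Hierarchical, any heterogeneity | $\frac{\sigma D}{\sqrt{MNRKT}}+\frac{LD^2}{MT^2}$ |
| **This paper** | Hierarchical, Assumption 3.3 | Eq. (3), never worse than the row above |

## 2 Related Work

### 2.1 Hierarchical Federated Learning

Liu et al. (2020) and Wang et al. (2020) analyze HFL with a central server. Yan et al. (2024) and [CHFL] train the edges in sequence. These works bound the error of particular SGD-type methods.

A single edge is an instance of optimization with intermittent communication. Woodworth et al. (2021) found its minimax rate for identical clients, up to a factor $\log^2N$. Patel et al. (2024) showed that accelerated minibatch SGD is optimal when heterogeneity is bounded only at the optimum. Woodworth et al. (2020) and Patel et al. (2026) analyze local SGD under stronger heterogeneity assumptions. For $M=1$, our result extends the minimax rate of Woodworth et al. (2021) to bounded heterogeneity, with the same logarithmic gap.

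### 2.2 Cyclic/Sequential Federated Learning

Cho et al. (2023) study cyclic participation under the Polyak-Łojasiewicz condition. Li & Lyu (2025) give upper and lower bounds for sequential FL. With exact gradients and one step per visit, the method becomes random reshuffling. Liu (2026) proved that random reshuffling dominates SGD on smooth convex problems, and Chen & Zhang (2026) treat its last iterate. Shamir (2016) and Malinovsky et al. (2021) combine sampling without replacement with variance reduction.

Our closest technical antecedent is Woodworth & Srebro (2016). They obtain optimal rates for Lipschitz finite sums by applying accelerated variance reduction to Moreau envelopes, using exact proximal oracles and independent sampling. We borrow this smoothing idea, and our $\sigma_g$ term has the same form as their rate. In our setting, the edges are sampled without replacement and the objectives need not be Lipschitz. Each proximal step must also be assembled from two layers of noisy computation. Related uses of local computation appear in Lan et al. (2020), and nested inexact proximal steps in Lin et al. (2015).

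## 3 Preliminary on Cyclic HFL

### 3.1 Notations

Client $j$ of edge $i$ has objective $F_{ij}:\mathbb R^d\to\mathbb R$. Put $f_i=\frac1N\sum_jF_{ij}$ and $f=\frac1M\sum_if_i$. We assume that $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le D$, and write $f^*=f(x^*)$. The Moreau envelope of $f$ is
$$f_\Gamma(y)=\min_x\Big\{f(x)+\frac{\|x-y\|^2}{2\Gamma}\Big\}.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.2 Assumptions

**Assumption 3.1** (Bounded variance). *Each gradient query uses a fresh independent sample and returns an unbiased estimate of $\nabla F_{ij}(x)$ with variance at most $\sigma^2$.*

**Assumption 3.2** (Smoothness and convexity). *Every $F_{ij}$ is convex and $L$-smooth.*

**Assumption 3.3** (Intra-edge and inter-edge heterogeneity). *There are $\sigma_c,\sigma_g\in[0,\infty]$ such that, for all $x$,*
$$\frac1{MN}\sum_{i,j}\|\nabla F_{ij}(x)-\nabla f_i(x)\|^2\le\sigma_c^2,\qquad \frac1M\sum_i\|\nabla f_i(x)\|^2\le\sigma_g^2+M\|\nabla f(x)\|^2 .$$

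Infinite values impose no restriction. We take $\sigma_g=0$ if $M=1$, and $\sigma_c=0$ if $N=1$. The second inequality is the gradient dissimilarity condition of Karimireddy et al. (2020), with multiplier $M$. Both inequalities follow from the uniform bounds in Assumption 3.3 of [CHFL]. Section 4.2 discusses heterogeneity bounded only at $x^*$.

### 3.3 Description of Accelerated Cyclic HFL

A *cyclic algorithm* follows the schedule of [CHFL]. Each of $T$ global rounds visits the edges in a fresh uniformly random order. A visit has $R$ edge rounds, and in each of them every client of that edge makes at most $K$ successive queries. A query may depend on shared random bits, on all answers from earlier edge rounds, and on the client's own answers in the current one.

Our algorithm maintains a table $s$ of gradient estimates, one per edge or one per client, with mean $\bar s$. The routine $\mathrm{Solve}_{\Gamma,n}(y,s)$, constructed in Appendix A.1, uses $\mathcal O(n)$ global rounds. It returns a table whose mean estimates $\nabla f_\Gamma(y)$. It has three modes, each with a speedup $\Lambda$, a heterogeneity level $\zeta^2$ and a noise level $v$.

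| Mode | Work during a visit | $\Lambda$ | $\zeta^2$ | $v$ |
|---|---|---|---|---|
| I | Average all gradients at one point | $M$ | $0$ | $\frac{\sigma^2}{MNRK}$ |
| II | $R$ accelerated minibatch steps | $MR^2$ | $\frac{\sigma_g^2}M$ | $\frac{\sigma^2}{MNRK}$ |
| III | $R$ accelerated steps, each with $K$ accelerated local steps | $MR^2K^2$ | $\frac{\sigma_g^2}M+\frac{\sigma_c^2}{MR^2}$ | $\frac{\sigma^2}{MRK}$ |

**Algorithm 1** Accelerated Cyclic HFL

**Input:** $x_0$, a mode, and an effective learning rate $\Gamma>0$. The constants $c_0,n_0$ are absolute.

1. Put $n=\lfloor c_0T\rfloor$, $\Gamma_k=2^{-k}\Gamma$ and $n_k=\max\{n_0,\lceil2^{-k/4}n\rceil\}$. Let $J$ be the first index with $\Gamma_J\le1/(2L)$ and $n_J=n_0$.
2. In Mode I only, use one global round to fill $s$ with each edge's average gradient at $x_0$. Then, for $k=J,\dots,1$, set $s\leftarrow\mathrm{Solve}_{\Gamma_k,n_k}(x_0,s)$.
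3. Put $y_0=x_0$. For $k=0,\dots,J-1$:
   - in Modes II and III, reset $s\leftarrow0$;
   - set $s\leftarrow\mathrm{Solve}_{\Gamma_k,n_k}(y_k,s)$ and $y_{k+1}=y_k-\Gamma_k\bar s/2$.
4. Return $\hat x=y_J$.

Table entries stay with their owners, and only their means enter the model updates. Every message and every participant holds $\mathcal O(1)$ vectors. Clients keep state only in Mode III.

## 4 Convergence Theory

We first bound the error for a given $\Gamma$, then tune $\Gamma$, and then state the lower bound. Write $\Pi=\mathbb E[f(\hat x)]-f^*$. All proofs are in Appendix A.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold and fix a mode. If $T\ge C\log(2\Lambda)$ and $\Gamma\le c\Lambda T^2/L$, then Algorithm 1 uses at most $T$ global rounds, and*
$$\Pi\le C\Big(\underbrace{\frac{\|x_0-x^*\|^2}{\Gamma}}_{\text{Optimization term}}+\underbrace{\frac{\Gamma v}{T}+\frac{\Gamma\zeta^2}{T^2}}_{\text{Error terms}}\Big).\tag1$$

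**Corollary 4.2.** *Under the same assumptions, the following rates are attained.*

**Strongly convex:** *Let $f$ be $\mu$-strongly convex, fix a mode, and put $T_0=\log(2\Lambda)+\sqrt{L/(\mu\Lambda)}$. For $T\ge CT_0$, Algorithm 1 with restarts gives*
$$\Pi=\mathcal O\Big(\frac{v}{\mu T}+\frac{\zeta^2}{\mu T^2}+\mu D^2e^{-cT/T_0}\Big).\tag2$$

**General convex:** *For $T\ge C\log(2MRK)$, the best mode and learning rate give $\Pi=\mathcal O(\min\{LD^2,\mathcal E\})$, where*
$$\begin{aligned}\mathcal E={}&\frac{\sigma D}{\sqrt{MNRKT}}+\frac{LD^2}{MR^2K^2T^2}+\min\Big\{\frac{\sigma_gD}{\sqrt MT},\frac{LD^2}{MT^2}\Big\}\\&+\min\Big\{\frac{\sigma_cD}{\sqrt MRT},\frac{LD^2}{MR^2T^2}\Big\}+\min\Big\{\frac{\sigma D}{\sqrt{MRKT}},\frac{LD^2}{MR^2T^2}\Big\}.\end{aligned}\tag3$$

**Theorem 4.3.** *Let $\mathcal E'$ be $\mathcal E$ with the second entry of its last minimum divided by $\log^2(2N)$. For all parameter values and every randomized cyclic algorithm, some instance satisfying Assumptions 3.1–3.3 has $\Pi\ge c\min\{LD^2,\mathcal E'\}$.*

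### 4.1 Convergence Rate

Mode I needs no heterogeneity assumption, so it applies under the convex hypotheses of [CHFL]. In the general convex case it keeps the noise term, removes both heterogeneity terms, and divides the optimization term by $MT$. In the strongly convex case it also removes both heterogeneity terms. With $\kappa=L/\mu$, it replaces the exponent $T/\kappa$ by $T/(\log(2M)+\sqrt{\kappa/M})$, which is larger once $\kappa\gtrsim\log(2M)$. Modes II and III improve further when the edges are similar.

### 4.2 Effect of Data Heterogeneity

If $\sigma_c=\sigma_g$, the third term of (3) exceeds the fourth by a factor between $R$ and $R^2$. **For an optimal algorithm, heterogeneity is therefore better placed inside the edges than between them.** This conclusion does not depend on whether $M<N$, unlike the policy that [CHFL] derives from its upper bound.

Our results also apply to the two heterogeneity assumptions of [CHFL]. Let $M\ge2$.

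- **Uniform bounds.** The hard instances for the first and third terms of (3) satisfy these stronger bounds. The two terms dominate when $\sigma_g\ge LD/(\sqrt MR^2T)$. In that range, (3) is optimal up to constants for this smaller class too.
- **Bounds at $x^*$ only.** In the same instances, the gradients at $x^*$ can be made arbitrarily small. The rate of Mode I is therefore optimal for any positive bounds at $x^*$.

### 4.3 Effect of Edge Round $R$

Increasing $R$ reduces every term of (3) except the inter-edge term. Increasing $K$ reduces the noise and optimization terms, but neither heterogeneity term. By Theorem 4.3, these limits hold for every update rule.

### 4.4 Participation Pattern

The upper bound uses a fresh random order in each global round. The lower bound holds for every sequence of orders fixed in advance. Hence no prescribed order improves on random order, beyond the stated gap.

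### 4.5 Discussion and Limitations

We improve the two convex cases of the main theorem of [CHFL] and do not treat its non-convex case. Optimality is proved for general convex objectives, in high dimension, and for $T\gtrsim\log(2MRK)$. We prove no matching lower bound for (2). The tuning uses the problem parameters and the constants are large, so we make no claim about practical performance.

## 5 Conclusion

We determined the general convex minimax rate of the CHFL schedule, up to a logarithmic factor in one noise term, and improved the strongly convex guarantee. The rate shows which errors can be reduced by local steps, which need more edge rounds, and which need more global rounds.

## A Proofs

### A.1 Proof of Theorem 4.1

We define one notion of approximate solver and show that each layer of the hierarchy preserves it.

#### A.1.1 Models and Solvers

A *model of scale $\eta$* consists of a Euclidean space with norm $|\cdot|$, a closed proper function $h$ that is 1-strongly convex in this norm, and a linear map $A$ into $\mathbb R^d$ with $\eta\|As\|^2\le|s|^2$. Define
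$$\ell_s(x)=\langle As,x\rangle-h(s),\qquad\psi(x)=\max_s\ell_s(x),\qquad\Delta(s,x)=\psi(x)-\ell_s(x),$$
and let $s(x)$ be the maximizer. Strong convexity gives
$$\Delta(s,x)\ge\tfrac12|s-s(x)|^2,\qquad|s(x)-s(x')|^2\le\|x-x'\|^2/\eta.\tag4$$
A *$(\theta,\delta)$-solver* maps any point $x$ and guess $s$ to a random $s^+$ satisfying
$$\Delta(\mathbb Es^+,x)+\mathbb E|s^+-s(x)|^2\le\theta|s-s(x)|^2+\delta.\tag5$$
We use three constructions.

*Base.* Let $F$ be convex and $L$-smooth, and let $\eta_0\le1/L$. Take $h$ to be the convex conjugate $F^*$, with $A=I$ and $|s|^2=\eta_0\|s\|^2$. Then $s(x)=\nabla F(x)$. An unbiased gradient with variance $V$ is a $(0,\eta_0V)$-solver.

*Average.* Given several models of scale $\eta$, use the product space and average the quantities $|s_i|^2$, $h_i(s_i)$ and $A_is_i$. The scale is still $\eta$. Running $(\theta,\delta)$-solvers in parallel gives a $(\theta,\delta)$-solver.

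*$\gamma$-envelope.* Replace $h$ by $h+\frac\gamma2\|A\cdot\|^2$, and replace the squared norm by $|s|_\gamma^2=|s|^2+\gamma\|As\|^2$. The new scale is $\eta+\gamma\ge\gamma$.

**Centering.** Let $s^*$ be the maximizer of the $\gamma$-envelope at $y$, and put $p=y-\gamma As^*$. The optimality condition says that $s(p)=s^*$. Translate states by $s^*$ and points by $p$, and replace $h$ by $\Delta(s^*+\cdot,p)$. This preserves gaps and the property (5), and it turns $y-\gamma As$ into $-\gamma As$. In these coordinates,
$$h(s)\ge\tfrac12|s|^2,\qquad\psi(x)=\Delta(0,x)\ge\tfrac12|s(x)|^2.$$
The gap of $s$ in the envelope at $y$ is $h(s)+\frac\gamma2\|As\|^2$. To verify (5) for the envelope, it thus suffices to bound
$$h(\mathbb Es^+)+2\,\mathbb E|s^+|_\gamma^2.\tag6$$

#### A.1.2 Acceleration

The following iteration is an inexact form of primal-dual acceleration (Lan & Zhou, 2018; Wang & Abernethy, 2018). The constant $\theta_0$ is small and absolute. In Lemmas A.1 and A.2, $C$ does not depend on $\theta$.

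**Lemma A.1.** *Let $0<\theta\le\theta_0$ and $0<\gamma\le\theta^2n^2\eta$. Then $n$ calls to a $(\theta,\delta)$-solver for a model of scale $\eta$ give a $(C\theta,Cn\delta)$-solver for its $\gamma$-envelope.*

*Proof.* Let the input be $(y,s_0)$. Put $w=\gamma/(\theta\eta)\le\theta n^2$, $W_k=k(k+1)/2$, $V_k=w+W_k$ and $m_0=s_0$. For $k=1,\dots,n$, set
$$t_k=\frac{V_{k-1}m_{k-1}+ks_{k-1}}{V_k},\qquad z_k=y-\gamma At_k,\qquad x_k=\frac{W_{k-1}x_{k-1}+kz_k}{W_k}.$$
Call the solver at $(x_k,s_{k-1})$ to obtain $s_k$, and put $m_k=(V_{k-1}m_{k-1}+ks_k)/V_k$. Return $s^+=\sum_kks_k/W_n$.

We work in centered coordinates. Let $o_k=s(x_k)$, and let $\tilde s_k$ be the conditional mean of $s_k$ before call $k$. Define
$$e_k=\mathbb E|s_{k-1}-o_k|^2,\quad\varepsilon_k=\theta e_k+\delta,\quad S=\sum_kk^2e_k,\quad Z=\sum_{k\ge2}\frac{W_{k-1}}2\mathbb E|\tilde s_k-o_{k-1}|^2.$$
Since $\ell_{\tilde s_k}$ is affine, (5) and (4) give
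$$W_k\mathbb E\psi(x_k)\le W_{k-1}\mathbb E\big[\psi(x_{k-1})-\tfrac12|\tilde s_k-o_{k-1}|^2\big]+k\,\mathbb E\big[\langle As_k,z_k\rangle-h(\tilde s_k)\big]+W_k\varepsilon_k .$$
Here we used that $z_k$ is fixed before call $k$.

Next, $ks_k=V_km_k-V_{k-1}m_{k-1}$ and $m_k-t_k=k(s_k-s_{k-1})/V_k$. Expanding squares and using $V_k\ge w$,
$$\begin{aligned}k\langle As_k,z_k\rangle&\le\frac\gamma2\Big(V_{k-1}\|Am_{k-1}\|^2-V_k\|Am_k\|^2+V_k\|A(m_k-t_k)\|^2\Big)\\&\le\frac\gamma2\Big(V_{k-1}\|Am_{k-1}\|^2-V_k\|Am_k\|^2\Big)+\frac{\theta k^2}2|s_k-s_{k-1}|^2.\end{aligned}$$
Also $\mathbb E|s_k-s_{k-1}|^2\le2\varepsilon_k+2e_k\le4e_k+2\delta$. Put
$$X=\sum_kk\,\mathbb Eh(\tilde s_k)+\frac{\gamma V_n}2\mathbb E\|Am_n\|^2.$$
Summing over $k$ and using $\psi\ge0$, we get
$$X+Z\le\tfrac12\gamma w\|As_0\|^2+3\theta S+2n^3\delta.\tag7$$

It remains to control $S$. For $k\ge2$, passing from $s_{k-1}$ to $o_k$ through $o_{k-1}$ and $\tilde s_k$ gives
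$$e_k\le3\big(\varepsilon_{k-1}+\mathbb E|\tilde s_k-o_{k-1}|^2+\varepsilon_k\big).$$
Hence $S\le e_1+24Z+15(\theta S+n^3\delta)$. For $\theta\le1/192$, this implies $S\le2e_1+48Z+30n^3\delta$. Since $x_1=-\gamma As_0$, (4) gives $e_1\le2|s_0|^2+2\theta w\gamma\|As_0\|^2$.

Add $\theta S$ to both sides of (7) and substitute these bounds on the right. The term $192\theta Z$ is absorbed, leaving
$$X+\theta S\le CW_nB,\qquad B:=\theta|s_0|_\gamma^2+n\delta.$$
By Jensen's inequality, $h(\mathbb Es^+)\le X/W_n\le CB$. The bound $\mathbb E|s_k|^2\le2\mathbb Eh(\tilde s_k)+\varepsilon_k$ gives $\mathbb E|s^+|^2\le CB$. Finally, $W_nAs^+=V_nAm_n-wAs_0$ and $w\le2\theta W_n$ give $\gamma\mathbb E\|As^+\|^2\le CB$. This bounds (6). $\square$

#### A.1.3 The Ring

We use stored control variates, as in SAGA (Defazio et al., 2014). Sampling without replacement biases them, but only through a sample mean of fixed vectors.

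**Lemma A.2.** *Suppose each edge has a model of scale $\eta$ and a $(\theta,\delta)$-solver that takes one visit. Let $0<\theta\le\theta_0$ and $0<\gamma\le\theta^2M\eta$. Then $\mathcal O(\log(1/\theta))$ global rounds give a $(C\theta,C\delta)$-solver for the $\gamma$-envelope of the average model.*

*Proof.* We first analyze one round with input $(y,s)$. Put $m=\lceil M/2\rceil$, $\alpha=\gamma/(\theta m)\le2\theta\eta$ and $x_1=y-\gamma As$. For $k\le m$, the $k$-th edge $i=i_k$ calls its solver at $(x_k,s_i)$, obtains $t_k$, and sets
$$r_k=A_i(t_k-s_i)+As,\qquad x_{k+1}=x_k-\alpha\big(r_k+(x_{k+1}-y)/\gamma\big).$$
The table $s$ is held fixed during the round.

Center all the edge models at the common point $p$. The update becomes $(1+\alpha/\gamma)x_{k+1}=x_k-\alpha r_k$, so
$$\langle r_k,x_k\rangle+\frac{\|x_{k+1}\|^2}\gamma\le\frac{\|x_k\|^2-\|x_{k+1}\|^2}{2\alpha}+\frac\alpha2\|r_k\|^2.\tag8$$
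Let $o_k$ be the maximizer of edge $i_k$ at $x_k$. Let $\tilde t_k$ be the mean of $t_k$ given $i_k$ and the past. Since $i_k$ is marginally uniform, the expected right side of (5) is at most
$$\varepsilon_k:=2\theta|s|^2+2\theta\,\mathbb E|o_k|^2+\delta.$$
Consequently,
$$\mathbb E\langle A_{i_k}t_k,x_k\rangle\ge\mathbb E\big[\tfrac12|o_k|^2+h_{i_k}(\tilde t_k)\big]-\varepsilon_k,$$
$$\mathbb E|t_k|^2\le2\mathbb E|o_k|^2+2\varepsilon_k,\qquad\tfrac\alpha2\mathbb E\|r_k\|^2\le3\theta\big(\mathbb E|t_k|^2+2|s|^2\big).$$

Let $b_k$ be the conditional mean of $As-A_{i_k}s_{i_k}$ before $i_k$ is drawn. Then $b_1=0$. In general, $b_k$ is the mean of at least $M/2$ vectors sampled without replacement from a fixed population with mean zero. Thus $\mathbb E\|b_k\|^2\le2|s|^2/(\eta M)$. For $k\ge2$, Young's inequality gives
$$\mathbb E\langle As-A_{i_k}s_{i_k},x_k\rangle=\mathbb E\langle b_k,x_k\rangle\ge-\frac{\mathbb E\|x_k\|^2}{2\gamma}-\theta^2|s|^2.$$
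Insert these estimates in (8) and average over $k$. For small $\theta_0$, and with $B=\theta|s|_\gamma^2+\delta$, we obtain
$$\frac1m\sum_k\mathbb E\Big[\frac{|o_k|^2}4+h_{i_k}(\tilde t_k)+\frac{\|x_{k+1}\|^2}{2\gamma}\Big]+\frac{\theta\,\mathbb E\|x_{m+1}\|^2}{2\gamma}\le CB.\tag9$$
In particular, $\frac1m\sum_k\mathbb E|t_k|^2\le CB$.

Let $s'$ be $s$ with each entry $s_{i_k}$ replaced by $t_k$, and let $s^+=s+\frac Mm(s'-s)$. Then $\mathbb Es_i^+$ is the mean output of edge $i$, conditional on its being among the first $m$ edges. Jensen's inequality and (9) give $h(\mathbb Es^+)\le CB$. Moreover,
$$As^+=\frac1m\sum_kr_k=\frac{\theta(x_1-x_{m+1})}\gamma-\frac1{\gamma m}\sum_kx_{k+1},$$
so (9) gives $\gamma\mathbb E\|As^+\|^2\le CB$. The definition of $s^+$ also gives $\mathbb E|s^+|^2\le2|s|^2+CB$.

Each entry is replaced with probability at least $1/2$, so $\mathbb E|s'|^2\le\frac12|s|^2+CB$. Since $s'=(1-\frac mM)s+\frac mMs^+$, convexity gives $\gamma\mathbb E\|As'\|^2\le\frac\gamma2\|As\|^2+CB$. For small $\theta_0$, it follows that
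$$\mathbb E|s'|_\gamma^2\le\tfrac34|s|_\gamma^2+C\delta.$$
Apply $s\mapsto s'$ for $\lceil\log_{4/3}(1/\theta)\rceil$ rounds. The expected squared norm is then at most $\theta|s|_\gamma^2+C\delta$. Run one more round and return its $s^+$. The estimates above and Jensen's inequality bound (6) by $C(\theta|s|_\gamma^2+\delta)$. $\square$

#### A.1.4 Construction of Solve

Let $C_1\ge1$ bound the constants in the two lemmas. Fix an absolute $\theta>0$ with $C_1^4\theta\le\min\{\theta_0,1/50\}$. From here on, constants may depend on $\theta$. The solver for one visit is built as follows.

- **Mode I.** Use the base model of $f_i$, averaging $NRK$ gradients. Put $\tau=\eta=0$ and $\gamma=\theta^2M\eta_0$.
- **Mode II.** Use the base model of $f_i$, averaging $NK$ gradients. Apply Lemma A.1 with $R$ calls and envelope parameter $\eta=\theta^2R^2\eta_0$. Put $\tau=0$ and $\gamma=\theta^2M\eta$.
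- **Mode III.** Apply Lemma A.1 to the base model of each $F_{ij}$, with $K$ calls and parameter $\tau=\theta^2K^2\eta_0$. Average over the clients. Apply the lemma again, with $R$ calls and parameter $\eta=\theta^2R^2\tau$. Put $\gamma=\theta^2M\eta$.

In every mode, next apply Lemma A.2 with parameter $\gamma$. Then apply Lemma A.1 with $n$ calls and parameter $\theta^2n^2\gamma$. Choose $\eta_0$ so that $\Gamma=\gamma+\theta^2n^2\gamma$. This defines $\mathrm{Solve}_{\Gamma,n}$, and
$$\eta_0\le\frac{C\Gamma}{\Lambda n^2},\qquad\eta\le\frac{C\Gamma}{Mn^2},\qquad\tau\le\frac{C\Gamma}{MR^2n^2}.\tag{10}$$
The requirement $\eta_0\le1/L$ holds if $\Gamma\le c\Lambda n^2/L$. The lemmas are used at most four times. Multiplying their error factors shows that Solve is a $(1/50,\,C\Gamma v/n)$-solver that uses $\mathcal O(n)$ global rounds.

In Modes I and II, regard each edge as a single client with objective $f_i$. The final model then has $As=\bar s$ and
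$$h(s)=\operatorname{avg}_{ij}F_{ij}^*(s_{ij})+\tfrac12q(s)+\tfrac\Gamma2\|\bar s\|^2,\qquad|s|^2=\eta_0\operatorname{avg}_{ij}\|s_{ij}\|^2+q(s)+\Gamma\|\bar s\|^2,$$
where $q(s)=\tau\operatorname{avg}_{ij}\|s_{ij}\|^2+\eta\operatorname{avg}_i\|\operatorname{avg}_js_{ij}\|^2$.

**Lemma A.3.** *In Modes II and III, let $n\ge n_0$, $\Gamma\le c\Lambda n^2/L$ and $g=\nabla f_\Gamma(y)$. The mean $\hat g$ of $\mathrm{Solve}_{\Gamma,n}(y,0)$ satisfies*
$$\mathbb E\|\hat g-g\|^2\le\tfrac16\|g\|^2+C\big(\zeta^2/n^2+v/n\big).$$

*Proof.* Put $p=y-\Gamma g$, so that $\nabla f(p)=g$, and let $s^0_{ij}=\nabla F_{ij}(p)$. The Fenchel-Young inequality gives
$$\ell_s(y)\le f_\Gamma(y)-\tfrac\Gamma2\|\bar s-g\|^2-\tfrac12q(s),\tag{11}$$
with equality at $s^0$. Hence the maximizer $s^*$ satisfies $q(s^*)+\Gamma\|\bar s^*-g\|^2\le q(s^0)$.

In these modes, $|s|^2\le Cq(s)+\Gamma\|\bar s\|^2$. Therefore $|s^*|^2\le Cq(s^0)+2\Gamma\|g\|^2$, and (5) yields
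$$\Gamma\,\mathbb E\|\hat g-g\|^2\le\tfrac4{50}\Gamma\|g\|^2+Cq(s^0)+C\Gamma v/n.$$
Apply Assumption 3.3 at $p$, omitting the $\sigma_c$ term in Mode II. Together with (10), it gives
$$q(s^0)\le\tau\sigma_c^2+(\tau+\eta)(\sigma_g^2+M\|g\|^2)\le C\Gamma(\zeta^2+\|g\|^2)/n^2.$$
A large enough absolute $n_0$ completes the proof. $\square$

#### A.1.5 Completion of the Proof

We now pass from envelope gradients to function values. Shrinking $\Gamma$ geometrically follows the idea of recursive regularization and localization (Allen-Zhu, 2018; Feldman et al., 2020). In this proof, take $D=\|x_0-x^*\|$.

**Budget.** We have $\Gamma_k/n_k^2\le2^{-k/2}\Gamma/n^2$ and $\Gamma_k/n_k\le2^{-3k/4}\Gamma/n$. So every call to Solve is admissible. Also $J=\mathcal O(\log(2\Lambda n))$, so the total number of rounds is $\mathcal O(n+\log(2\Lambda))$. Choose $c_0$ small, and then the constant in the hypothesis on $T$ large. The total is then at most $T$, and $n\ge n_0$.

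**Descent.** Let $g_k=\nabla f_{\Gamma_k}(y_k)$ and $p_k=y_k-\Gamma_kg_k$. Let $\hat g_k$ be the mean computed in Step 3. Then $y_{k+1}-p_k=\frac{\Gamma_k}2\big(g_k-(\hat g_k-g_k)\big)$. Using $p_k$ in the definition of the next envelope,
$$f_{\Gamma_{k+1}}(y_{k+1})\le f(p_k)+\frac{\|y_{k+1}-p_k\|^2}{\Gamma_k}\le f_{\Gamma_k}(y_k)+\frac{3\Gamma_k}4\Big(\|\hat g_k-g_k\|^2-\frac{\|g_k\|^2}6\Big).\tag{12}$$
At the start, $f_\Gamma(x_0)-f^*\le D^2/(2\Gamma)$. At the end, $\Gamma_J\le1/(2L)$ gives
$$f_{\Gamma_J}(y_J)-f^*\ge f(y_J)-f^*-\tfrac{\Gamma_J}2\|\nabla f(y_J)\|^2\ge\tfrac12\big(f(y_J)-f^*\big).$$
In Modes II and III, summing (12) and applying Lemma A.3 proves (1).

**Mode I.** Here $q=0$, so (11) shows that model $k$ has $\psi=f_{\Gamma_k}$. Its maximizer is the table of edge gradients at the proximal point. Since $1\le n_k/n_{k+1}\le2$, the squared norms of consecutive models differ by a factor of at most two. The additive errors $\delta_k=C\Gamma_kv/n_k$ are nonincreasing in $k$.

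First consider the calls at $x_0$, with indices $k=J,\dots,0$. Let $s_k^*$ be the maximizer of model $k$. Let $a_k$ be the expected squared distance to it after the call, in that model's norm.

Every proximal point of $x_0$ lies within distance $D$ of $x_0$. By smoothness and (10), the initial table therefore has expected squared error at most
$$C(\Gamma_JL^2D^2+\Gamma_Jv)\le C(D^2/\Gamma_J+\delta_J).$$
By (4), in the norm of model $k$,
$$|s_{k+1}^*-s_k^*|^2\le2\big(f_{\Gamma_k}(x_0)-f_{\Gamma_{k+1}}(x_0)\big)+\Gamma_{k+1}\|\nabla f_{\Gamma_{k+1}}(x_0)\|^2\le\frac{2D^2}{\Gamma_k}.$$
Thus $a_k\le\frac1{50}(4a_{k+1}+4D^2/\Gamma_k)+\delta_k$. Downward induction gives $a_k\le C(D^2/\Gamma_k+\delta_k)$.

Now let $a_k'$ be the corresponding error in Step 3, so that $a_0'=a_0$ and $\Gamma_k\mathbb E\|\hat g_k-g_k\|^2\le a_k'$. Model $k+1$ at $y_k-\Gamma_kg_k/2$ has the same proximal point as model $k$ at $y_k$, and hence the same maximizer. By (4), moving to $y_{k+1}$ shifts this maximizer by at most $a_k'/2$ in expected squared norm. Therefore $a_{k+1}'\le\frac5{50}a_k'+\delta_{k+1}$, and
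$$\sum_ka_k'\le C\Big(\frac{D^2}\Gamma+\frac{\Gamma v}n\Big).$$
Summing (12) proves (1). $\square$

### A.2 Proof of Corollary 4.2

**General convex.** Optimizing (1) over $\Gamma\le c\Lambda T^2/L$ gives
$$\Pi\le C\Big(\frac{LD^2}{\Lambda T^2}+\frac{\zeta D}T+D\sqrt{\frac vT}\Big).\tag{13}$$
If the first minimum in (3) equals its second entry, use Mode I. Otherwise, if either remaining minimum equals its second entry, use Mode II. In all other cases, use Mode III. Each choice gives $\Pi=\mathcal O(\mathcal E)$. Returning $x_0$ gives $\Pi\le LD^2/2$.

**Strongly convex.** The bound (1) is affine in $\|x_0-x^*\|^2$. So (13) also holds for a random starting point with $\mathbb E\|x_0-x^*\|^2\le D^2$.

Put $D_j^2=2^{-j}D^2$. Stage $j\ge0$ starts from expected squared distance at most $D_j^2$ and runs for
$$C\Big(T_0+\frac\zeta{\mu D_j}+\frac v{\mu^2D_j^2}\Big)$$
rounds. By (13), its expected error is at most $\mu D_j^2/4$. Strong convexity then bounds the expected squared distance by $D_{j+1}^2$.

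Run as many stages as fit in $T$ rounds, and let $j$ be the first stage that does not fit. Summing the costs gives
$$T\le C\Big((j+1)T_0+\frac\zeta{\mu D_j}+\frac v{\mu^2D_j^2}\Big).$$
One of the three terms is at least $cT$, so $\mu D_j^2$ is bounded by the right side of (2). This proves (2) if $j\ge1$. If $j=0$, use a single run of $T$ rounds. By (13) and $T\ge CT_0$, its error is $\mathcal O(\mu D^2+\zeta^2/(\mu T^2)+v/(\mu T))$, which again gives (2). $\square$

### A.3 Proof of Theorem 4.3

It suffices to prove the bound for each of the five terms separately. We may take $x_0=0$ and ignore terms that vanish.

#### A.3.1 The Statistical Term

We use the classical two-point argument. Let $Q=MNRKT$ and $a=\min\{L,\sigma/(2D\sqrt Q)\}$. Give every client the objective $\frac a2(x\mp D)^2$, with a common unknown sign and Gaussian gradient noise of variance $\sigma^2$.

The two transcript laws have KL divergence at most $Q(2aD)^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For one of the signs, the output is therefore at distance at least $D$ from the minimizer with probability at least $1/4$. Hence $\Pi\ge aD^2/8$.

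#### A.3.2 A Chain Construction

Splitting a chain between machines follows Arjevani & Shamir (2015) and Woodworth & Srebro (2016). Hiding a link with noise follows Woodworth et al. (2021).

Fix a length $n$, a slope $G>0$, and orthonormal vectors $u_1,\dots,u_n\in\mathbb R^d$. Put
$$b=\frac D{\sqrt{Mn}},\qquad z_0=b,\qquad z_k=\langle u_k,x\rangle,\qquad\rho(x)=\sqrt{1+\|x\|^2}.$$
Let $\phi$ vanish on $(-\infty,0]$, with $\phi'(t)=\min\{Lt/15,G\}$ for $t\ge0$. For small $\omega>0$, define the links and the chain by
$$\lambda_k(x)=\phi\big(z_{k-1}-z_k-\omega\rho(x)\big)+2G\omega\rho(x),\qquad\Phi=\sum_{k=1}^n\lambda_k.$$
Each link is convex, because $(t,r)\mapsto\phi(t-\omega r)+2G\omega r$ is convex and nondecreasing in $r$. The map $x\mapsto(z_{k-1}-z_k)_k$ is 2-Lipschitz, and the first two derivatives of $\rho$ have norm at most one. So, for small $\omega$, every sum of distinct links is $L/3$-smooth and $3G\sqrt n$-Lipschitz.

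All the $\phi$ terms vanish at $x^\circ=b\sum_ku_k$. Hence $\Phi$ has a minimizer of norm at most $\|x^\circ\|=D/\sqrt M$, and $\min\Phi\to0$ as $\omega\to0$. It follows that every link's gradient at the minimizer also tends to zero.

Suppose that $|z_n|\le\omega\rho(x)/2$. Jensen's inequality and $\phi'\le G$ give $\Phi(x)\ge n\phi(b/n)$. Since $\phi(t)\ge t\phi'(t)/2$, for small $\omega$ we obtain
$$\Phi(x)-\min\Phi\ge c\min\Big\{\frac{LD^2}{Mn^2},\frac{GD}{\sqrt{Mn}}\Big\}.\tag{14}$$

Use $M$ coordinate blocks, each with its own chain and an independent uniformly random frame $(u_k)$. In every instance below, $f$ is the average of these $M$ chains, so $\|x^*\|\le D$.

- **(a) Optimization.** Every client of edge $i$ holds the whole chain of block $i$. Take $n=RKT+1$ and $G=Lb/n$.
- **(b) Inter-edge heterogeneity.** Every client of edge $i$ holds the odd links of block $i$ and the even links of block $i+1$ modulo $M$. Take $n=2T+1$ and $G=\min\{\sigma_g/(12\sqrt n),Lb/n\}$.
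- **(c) Intra-edge heterogeneity.** The odd clients of edge $i$ hold the odd links of block $i$, with weight $N/\lceil N/2\rceil$. The even clients hold the even links, with weight $N/\lfloor N/2\rfloor$. Take $n=RT+1$ and $G=\min\{\sigma_c/(12\sqrt n),Lb/n\}$.
- **(d) Local noise.** If $K\le\log(2N)$, case (a) already covers the last term of $\mathcal E'$. Otherwise, assign the links as in (a), and take $\pi=\log(2N)/K$, $n=\lceil6RT\log(2N)\rceil$ and $G=\sigma\sqrt\pi/2$. At a query $x$, let $j$ be the largest index $k\ge1$ with $|z_k|>\omega\rho(x)/2$, or zero if there is none. If $j<n$, the oracle multiplies the gradient of the $\phi$ term of link $j+1$ by $\xi/\pi$, where $\xi$ is a fresh Bernoulli$(\pi)$ coin.

Gradients are exact in (a)–(c). In (d) they are unbiased, with variance at most $4G^2/\pi=\sigma^2$. All weights are at most three, so every client objective is $L$-smooth.

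In (a), (c) and (d), the edge gradients are orthogonal, so $\frac1M\sum_i\|\nabla f_i\|^2=M\|\nabla f\|^2$. In (b), the Lipschitz bound gives $\|\nabla f_i\|\le\sigma_g/2$. In (c), it gives $\|\nabla F_{ij}-\nabla f_i\|\le\sigma_c$. In the other cases, the clients of an edge are identical. Thus Assumptions 3.1–3.3 hold.

#### A.3.3 Bounding the Progress

Give each client a *level* in each block, initially zero. A query at level $l<n$ raises the level to $l+1$ if the client holds link $l+1$ and, in case (d), the coin is one. After each edge round, raise all levels in a block to their maximum. The levels depend only on the orders and the coins.

Call a query at level $l$ *good* if $|z_k|\le\omega\rho(x)/2$ for all $k>l$, and require this in every block. At a good query, the $\phi$ terms of all links beyond $l+1$ have zero gradient. In (d), we also have $j\le l$. The answer is therefore determined by the query, the coin, and the frame vectors up to the updated level.

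Consider an ideal experiment that always answers by this rule, as if each query were good. Fix the orders, the coins and the algorithm's random bits. A query at level $l$ then depends on its block's frame only through $u_1,\dots,u_l$. Given these vectors, each later $u_k$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives
$$\Pr\big(|z_k|>\omega\rho(x)/2\big)\le\frac4{\omega^2(d-n)}.$$
For large $d$, a union bound shows that all queries and the output are good with probability at least $3/4$. On this event, the real and ideal experiments coincide.

It remains to bound the final level of each block.

- In (a), an edge round adds at most $K$, so the level is at most $RKT<n$.
- In (b), no edge holds two consecutive links of a block, and only two edges hold any of them. A global round adds at most two, so the level is at most $2T<n$.
- In (c), no client holds two consecutive links. An edge round adds at most one, so the level is at most $RT<n$.
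- In (d), an edge round adds at most the maximum of $N$ Binomial$(K,\pi)$ variables. By the exponential moment bound, this maximum has mean at most $\log N+(e-1)K\pi\le3\log(2N)$. By Markov's inequality, the final level is below $n$ with probability at least $1/2$.

Thus the output satisfies (14) in each block with probability at least $3/8$. Substituting the four choices of $n$ and $G$ gives the last four terms of $\mathcal E'$. The bound holds on average over the frames, and hence for some fixed choice of them. $\square$
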